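\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill $\Box$\medskip}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\out}{{\rm out}}
\newcommand{\loc}{{\rm loc}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sI}{\mathscr{I}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

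\begin{document}

\title{What the Stationary Measurement Record Determines about a Bounded Quantum System and Its Filter under Jointly Gaussian White Noise Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Markovian open quantum systems on a separable Hilbert space, with bounded Hamiltonian and coupling operators and no scattering, driven by finitely many white noise boson fields in an arbitrary zero-mean jointly Gaussian state. We ask how much of such a system, and of its quantum filter, is determined by the stationary measurement record. For ergodic systems, whose stationary state is unique and faithful, we give a complete answer for heterodyne detection of all outputs. Every ergodic system is, in a unique way, a series product in which a system in equilibrium with the inputs feeds a \emph{reduced} system, one having no such factor. Two ergodic systems driven by the same inputs have the same record law if and only if their reduced systems are unitarily equivalent, up to a constant in the Hamiltonian. The filter started in the stationary state is constant on the equilibrium factor, and for heterodyne detection this is the largest tensor factor on which it is constant. This extends the identifiability theorem of Gu\c{t}\u{a} and Kiukas from vacuum inputs to mixed Gaussian inputs, with no genericity assumption. The proof rests on the existence of a conditional expectation onto the whole noncommutative algebra of the stationary output.
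\end{abstract}

\section{Introduction}
\label{sec:intro}

Quantum filtering, which originates with Belavkin, provides a recursive estimate of the state of an open system from a continuous measurement of its output fields; see \cite{BvHJ07} for an introduction. Nurdin \cite{Nur14} obtained the filtering equation for multiple input multiple output (MIMO) systems whose inputs are in an arbitrary zero-mean jointly Gaussian state, and thermal and squeezed inputs have recently been revisited in \cite{Gou25,GR26}. The derivation in \cite{Nur14} expresses the $n$ inputs in terms of $2n$ vacuum fields. When the input state is mixed, the system becomes correlated with fields that no measurement of the physical outputs can reach. The filter is built from the Hamiltonian and coupling operators, which are taken as known. This suggests a converse question: if only the stationary measurement record is available, how much of the system and of its filter is determined?

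For vacuum inputs the answer is known. Gu\c{t}\u{a} and Kiukas \cite[Theorem 1]{GK17} proved that two finite-dimensional ergodic systems have the same stationary output if and only if they are unitarily equivalent up to a constant in the Hamiltonian. Discrete-time versions with pure inputs appear in \cite{GK15,GKG26}, and are related to the uniqueness theorem for pure finitely correlated states \cite{FNW94}. For linear systems with pure Gaussian inputs, Levitt, Gu\c{t}\u{a} and Nurdin \cite{LG17,LGN18} split the system into a series product of a part that leaves no trace in the power spectrum and a part that is determined by it. This is the closest precedent for the form of our answer. They raised the question of mixed inputs for linear systems, and passive linear systems with thermal inputs are studied in \cite[Section 6.10]{Lev17}. For mixed states generated sequentially in discrete time, Yauk, Liu and Cirac \cite{YLC26} relate two representations under invertibility or cyclicity conditions, with the final memory retained as part of the state. We know of no earlier classification of nonlinear systems with mixed Gaussian inputs.

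The vacuum statement does not carry over as it stands. An undriven two-level atom in equilibrium with a thermal input returns the same thermal noise, whatever its decay rate and detuning. It can therefore be placed in front of any other system without changing the record. We prove that, for ergodic systems with bounded coefficients and no scattering, placing an equilibrium system in front is the \emph{only} new ambiguity in the stationary heterodyne record. The system may be infinite-dimensional, and the inputs may be any combination of vacuum, thermal and squeezed fields. We also prove that the factor which cannot be identified is exactly the factor which the heterodyne filter, started in the stationary state, never updates.

Section \ref{sec:prelim} describes the model and collects the standard facts that we use. Section \ref{sec:main} begins with systems in equilibrium and the factorization theorem. It then constructs a conditional expectation onto the output algebra, uses it to classify the systems with a given record, and draws the consequences for the filter. Section \ref{sec:conclu} concludes.

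\section{Preliminaries}
\label{sec:prelim}

\textbf{Notation.} We write $\imath=\sqrt{-1}$. For a matrix of operators, $X^*$, $X^{\top}$ and $X^{\#}$ are its adjoint, transpose and entrywise adjoint. System Hilbert spaces are separable, $\sB(\h)$ is the algebra of bounded operators on $\h$, and inner products are linear in the second argument. A prime on a set of operators denotes the commutant. A density operator is faithful if its kernel is trivial. We put
$$
\cD_L(X)=L^*XL-\tfrac12(L^*LX+XL^*L)=\tfrac12\bigl(L^*[X,L]+[L^*,X]L\bigr).
$$

\subsection{Gaussian input fields and their normal form}

As in \cite{Nur14}, the inputs $B=(B_1,\ldots,B_n)^{\top}$ are in a zero-mean Gaussian state $\omega=\omega_{N,M}$, with It\={o} products $dB_kdB_l^*=(\delta_{kl}+N_{lk})dt$, $dB_k^*dB_l=N_{kl}dt$ and $dB_kdB_l=M_{kl}dt$. This state is fixed throughout. A \emph{system} is a triple $\Sigma=(\h,H,L)$, where $H=H^*$ and the entries of $L=(L_1,\ldots,L_n)^{\top}$ lie in $\sB(\h)$. Its evolution is the unitary solution of the quantum stochastic differential equation (QSDE)
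\begin{equation}
dU=\bigl(d\Gamma+\tfrac12(d\Gamma)^2-\imath H\,dt\bigr)U,\qquad d\Gamma=dB^*L-L^*dB,\qquad U(0)=I. \label{eq:QSDE}
\end{equation}
Two systems are \emph{equivalent} if $L_k'=VL_kV^*$ for all $k$ and $H'=VHV^*+cI$, for a unitary $V$ and a real $c$.

Applying the same constant Bogoliubov transformation to $B$ and $L$ leaves $d\Gamma$ unchanged. By Williamson's theorem we may therefore assume that
$$
M=0,\qquad N={\rm diag}(N_1,\ldots,N_n),\qquad N_k\geq0 .
$$
The input is pure precisely when all $N_k$ vanish. We use the Araki-Woods representation $B_k=\sqrt{N_k+1}\,A_{1k}+\sqrt{N_k}\,A_{2k}^*$ on the Fock space $\mathcal F_{2n}$ of $2n$ vacuum fields, in which $\omega$ is given by the vacuum vector $\Omega$.

For $f\in L^2([0,\infty);\mathbb C^n)$ let $W(f)=\exp\sum_k\int(f_kdB_k^*-\bar f_kdB_k)$. Then $\omega(W(f))=\exp(-\sum_k(N_k+\frac12)\|f_k\|^2)$ and, with $\phi=\int_0^tf_k(s)ds$,
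\begin{equation}
\begin{split}
\omega(W(f)B_k(t))&=N_k\phi\,\omega(W(f)),\\
\omega(B_k(t)W(f))&=(N_k+1)\phi\,\omega(W(f)),\\
\omega(W(f)B_k(t)^*)&=-(N_k+1)\bar\phi\,\omega(W(f)).
\end{split}\label{eq:Wick}
\end{equation}
Let $\sW_t$ be the von Neumann algebra generated by the $W(f)$ with $f$ a step function supported in $[0,t]$, and let $\sM_t=\sB(\h)\otimes\sW_t$. The unions over $t$ are denoted by $\sW_{\loc}$ and $\sM_{\loc}$. Let $\theta_t$ shift the fields forward by $t$ and fix $\sB(\h)$. The solution of (\ref{eq:QSDE}) is strongly continuous, lies in $\sM_t$, and satisfies $U(t+s)=\theta_t(U(s))U(t)$; see \cite{HP84,BGLZ19}.

\subsection{The output state, the measurement record and the filter}

Put $j_t(X)=U(t)^*XU(t)$ for $X\in\sB(\h)$. For $a\in\sW_t$ put $a^{\out}=U(t)^*aU(t)$, which does not change when $t$ is increased. The quantum It\={o} rule gives $B_k^{\out}(t)=B_k(t)+\int_0^tj_s(L_k)ds$ and
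\begin{eqnarray}
dj_t(X)&=&j_t(\cL(X))dt+\sum_k\bigl(j_t([X,L_k])dB_k^*+j_t([L_k^*,X])dB_k\bigr),\label{eq:Langevin}\\
\cL(X)&=&\imath[H,X]+\sum_k\bigl((N_k+1)\cD_{L_k}(X)+N_k\cD_{L_k^*}(X)\bigr).\notag
\end{eqnarray}

Given an initial density operator $\rho$, let $\varpi=\Tr(\rho\,\cdot)\otimes\omega$. The joint state of the system and the output at time $t$, and the \emph{output state}, are
$$
\Theta_t(x)=\varpi(U(t)^*xU(t)),\quad x\in\sM_t,\qquad\qquad \tau(a)=\varpi(a^{\out}),\quad a\in\sW_{\loc}.
$$
Write $E_0={\rm id}\otimes\omega$, so that $E_0\circ j_t=e^{t\cL}$. Fields on disjoint intervals are independent, and hence
\begin{equation}
\varpi\bigl(U(t)^*a\,\theta_t(y)U(t)\bigr)=\Theta_t(E_0(y)\otimes a),\qquad a\in\sW_t,\ y\in\sM_{\loc}. \label{eq:Markov}
\end{equation}
We call $\rho$ \emph{stationary} if $\Tr(\rho\cL(X))=0$ for all $X$. In that case (\ref{eq:Markov}) gives
\begin{equation}
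\varpi\bigl(U(t)^*\theta_t(y)U(t)\bigr)=\varpi(y),\qquad \Theta_{s+t}\circ\theta_t=\Theta_s. \label{eq:stationary}
\end{equation}

For a step function $f$ put $m_t^f(X)=\Theta_t(X\otimes W(f1_{[0,t]}))/\omega(W(f1_{[0,t]}))$. Another application of the It\={o} rule yields
\begin{equation}
\frac{d}{dt}m_t^f=m_t^f\circ\Bigl(\cL+\sum_k\bigl(f_k(t)\cJ_k^+-\bar f_k(t)\cJ_k^-\bigr)\Bigr),\qquad m_0^f=\Tr(\rho\,\cdot), \label{eq:char}
\end{equation}
where
$$
\cJ_k^+(X)=(N_k+1)L_k^*X-N_kXL_k^*,\qquad \cJ_k^-(X)=(N_k+1)XL_k-N_kL_kX.
$$

A \emph{linear measurement} is a self-commuting process $Y=G^{\#}B^{\out}+GB^{\out\#}$, where uncoupled vacuum fields may first be appended to $B$. The filter $\pi_t(X)=\Tr(\hat\rho(t)X)$ is the conditional expectation of $j_t(X)$ given $Y$ up to time $t$, and its equation is the subject of \cite{Nur14}. We need only its defining property: $\varpi(\pi_t(X)F)=\varpi(j_t(X)F)$ for every bounded function $F$ of the record up to time $t$. In particular, the filter and the law of the record up to time $t$ are determined by $\Theta_t$.

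\emph{Heterodyne detection} uses $n$ auxiliary vacuum fields $\tilde A$ and has the record
$$
Y_1=B^{\out}+B^{\out\#}+\tilde A+\tilde A^{\#},\qquad Y_2=-\imath(B^{\out}-B^{\out\#})+\imath(\tilde A-\tilde A^{\#}).
$$
For real $u,v$ supported in $[0,t]$ and $f=\imath(u+\imath v)$,
\begin{equation}
\varpi\Bigl(\pi_t(X)\,e^{\imath\int(u^{\top}dY_1+v^{\top}dY_2)}\Bigr)=e^{-\|f\|^2/2}\,\Theta_t(X\otimes W(f)). \label{eq:het}
\end{equation}
Taking $X=I$ shows that the law of the heterodyne record and the state $\tau$ determine one another. It makes no difference to our arguments whether one heterodynes the original fields or their normal form, since both have the same family of Weyl operators.

\subsection{Ergodic systems and series products}

We use two standard results.
\begin{enumerate}
\item[(F1)] If there is a faithful stationary density operator, then $T^{-1}\int_0^Te^{t\cL}dt$ converges pointwise $\sigma$-weakly, as $T\to\infty$, to a normal conditional expectation onto $\{H,L_k,L_k^*:1\le k\le n\}'$ \cite{Fri78,FV82}.
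\item[(F2)] If $\rho$ is faithful and a von Neumann algebra on $\h$ is invariant under $X\mapsto\rho^{\imath s}X\rho^{-\imath s}$ for all real $s$, then it is the range of a normal conditional expectation preserving $\Tr(\rho\,\cdot)$ \cite{Tak72}. The range of a normal conditional expectation on $\sB(\h)$ is a direct sum of type I factors \cite{Tom59}.
\end{enumerate}
A system is \emph{ergodic} if it has exactly one stationary density operator and this operator is faithful. Equivalently, it has a faithful stationary density operator $\rho$ and the commutant in (F1) is trivial. One direction follows from (F1). For the other, $p\rho p$ is stationary for each projection $p$ in the commutant. Unless stated otherwise, an ergodic system and its filter are started in the stationary state.

Feeding the outputs of $\Sigma_1$ into $\Sigma_2$ gives the \emph{series product} $\Sigma_2\triangleleft\Sigma_1$ on $\h_2\otimes\h_1$ \cite{GJ17}, with
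$$
L_k=L_{2,k}+L_{1,k},\qquad H=H_2+H_1+H_c,\qquad H_c=\frac1{2\imath}\sum_k(L_{2,k}^*L_{1,k}-L_{1,k}^*L_{2,k}).
$$
Its unitary is $U(t)=U_2(t)U_1(t)$, by the It\={o} rule and the identity $[d\Gamma_2,d\Gamma_1]=-2\imath H_c\,dt$. The same identity shows that the series product is unaffected by the passage to normal form.

\section{Main results}
\label{sec:main}

We first treat the simplest case, that of systems which leave their inputs unchanged, and then split off the largest such factor from a general ergodic system. The main work is to show that the remaining factor is determined by the output.

\subsection{Systems in equilibrium with their input fields}

An \emph{equilibrium system} is an ergodic system whose stationary state satisfies
\begin{equation}
(N_k+1)L_k\rho=N_k\rho L_k,\qquad k=1,\ldots,n. \label{eq:equilibrium}
\end{equation}
In terms of the original fields this reads $((I+N^{\top})L-ML^{\#})\rho=\rho(N^{\top}L-ML^{\#})$. The trivial system $(\mathbb C,0,0)$ is an equilibrium system.

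Condition (\ref{eq:equilibrium}) says that $\Tr(\rho\cJ_k^{\pm}(X))=0$ for all $X$. Since
$$
\cL(X)=\imath[H,X]+\tfrac12\sum_k\bigl(\cJ_k^+([X,L_k])+\cJ_k^-([L_k^*,X])\bigr),
$$
a density operator satisfying (\ref{eq:equilibrium}) is stationary if and only if $[H,\rho]=0$. Thus equilibrium is quantum detailed balance at the temperatures of the inputs. Its connection with stationary dilations is well known \cite{Fri85,HHKKR02}. In the following form it is a counterpart of Burke's theorem on the output of a queue \cite{Bur56}.

\begin{lemma}
\label{lem:cascade}
Let $\Sigma=\Sigma_2\triangleleft\Sigma_1$, where $\Sigma_1$ is an equilibrium system with stationary state $\rho_1$.
\begin{enumerate}
\item If $\Sigma$ is started in $\rho_2\otimes\rho_1$, then $\Theta_t=\Theta_{2,t}\otimes\Tr(\rho_1\,\cdot)$, where $\Theta_{2,t}$ belongs to $\Sigma_2$ started in $\rho_2$.
\item If $\Sigma$ is ergodic, then so is $\Sigma_2$, their stationary states are related by $\rho=\rho_2\otimes\rho_1$, and they have the same output state.
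\end{enumerate}
\end{lemma}
\begin{proof}
For $\Sigma_1$ the constant functional $\Tr(\rho_1\,\cdot)$ solves (\ref{eq:char}) for every $f$. This linear equation has bounded coefficients, so its solution is unique. By normality, conjugation by $U_1(t)$ therefore preserves $\Tr(\rho_1\,\cdot)\otimes\omega$ on $\sB(\h_1)\otimes\sW_t$. Part 1 follows from $U=U_2U_1$.

If $\Sigma$ is ergodic, start it in any state of the form in Part 1. By (F1) the time averages of the system state converge weakly to $\rho$, so $\rho=\rho_2\otimes\rho_1$ for some $\rho_2$. This $\rho_2$ is faithful, and it is stationary for $\Sigma_2$ by Part 1. If $X$ commutes with $H_2$ and all $L_{2,k},L_{2,k}^*$, then $X\otimes I$ commutes with $H$ and all $L_k,L_k^*$, so $X$ is scalar. Hence $\Sigma_2$ is ergodic, and the output states agree by Part 1.
\end{proof}

\subsection{Factorization of an ergodic system into an equilibrium system and a reduced system}

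An ergodic system is \emph{reduced} if it is not equivalent to any $\Sigma_2\triangleleft\Sigma_1$ in which $\Sigma_1$ is an equilibrium system of dimension greater than one.

Let $\Sigma$ be any system with a faithful stationary density operator $\rho$. Put
$$
\alpha_s(X)=\rho^{\imath s}X\rho^{-\imath s},\qquad \cR(X)=\imath[H,X]-\sum_k\cD_{L_k}(X),
$$
and define the \emph{defect operators}
$$
D_k(s)=\alpha_s(L_k)-\gamma_k(s)L_k,\qquad \gamma_k(s)=\begin{cases}(1+1/N_k)^{\imath s},&N_k>0,\\ 0,&N_k=0.\end{cases}
$$
Comparing matrix entries in an eigenbasis of $\rho$ shows that (\ref{eq:equilibrium}) holds if and only if $D_k(s)=0$ for all $k$ and all real $s$.

Call a von Neumann algebra on $\h$ \emph{admissible} if it contains all $D_k(s)$ and is invariant under all $\alpha_s$, all $[\,\cdot\,,L_k]$, and $\cR$. It is then also invariant under $[\,\cdot\,,L_k^*]$. Let $\sA(\Sigma,\rho)$ be the intersection of all admissible algebras, which is itself admissible.

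We record two identities for $\cR$. First, if $\h=\h_2\otimes\h_1$ and $L_k=L_{2,k}+L_{1,k}$, then for any $H$,
\begin{equation}
\cR(X)=\imath[H-H_c,X]-\sum_k\cD_{L_{2,k}}(X),\qquad X\in\sB(\h_2)\otimes I. \label{eq:R-series}
\end{equation}
Indeed, both $\imath[H_c,X]$ and $\sum_k(\cD_{L_k}-\cD_{L_{2,k}})(X)$ equal $\frac12\sum_k(L_{1,k}^*[X,L_{2,k}]+[L_{2,k}^*,X]L_{1,k})$. Second, the map
$$
\tilde\cR(X)=\cL(X)-\sum_k\bigl(L_k^*[X,L_k]+L_k[L_k^*,X]\bigr)
$$
differs from $\cR$ by double commutators:
\begin{equation}
\tilde\cR(X)=\cR(X)+\sum_k\Bigl(\tfrac{N_k}{2}\,[L_k^*,[X,L_k]]+\bigl(\tfrac{N_k}{2}+1\bigr)[[L_k^*,X],L_k]\Bigr). \label{eq:R-tilde}
\end{equation}
Hence $\cR$ may be replaced by $\tilde\cR$ in the definition of admissibility.

\begin{theorem}
\label{thm:factor}
Every ergodic system $\Sigma$ is equivalent to a series product $\Sigma_r\triangleleft\Sigma_e$ of a reduced system $\Sigma_r$ and an equilibrium system $\Sigma_e$. Both factors are unique up to equivalence. In this factorization $\rho=\rho_r\otimes\rho_e$ and $\sA(\Sigma,\rho)=\sB(\h_r)\otimes I$. In particular, $\Sigma$ is reduced if and only if $\sA(\Sigma,\rho)=\sB(\h)$.
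\end{theorem}
\begin{proof}
Write $\sA=\sA(\Sigma,\rho)$ and let $z$ be a central projection of $\sA$. If $[T,z]\in\sA$ for an operator $T$, then $[T,z]=[[[T,z],z],z]=0$. Thus $z$ commutes with all $L_k$ and $L_k^*$. Then $\imath[H,z]=\cR(z)\in\sA$, so $z$ also commutes with $H$. By ergodicity $\sA$ is a factor.

By (F2) we may write $\h=\h_r\otimes\h_e$ with $\sA=\sB(\h_r)\otimes I$. The state-preserving conditional expectation onto $\sA$ maps $\sA'$ into the centre of $\sA$, which is trivial. It follows that $\rho=\rho_r\otimes\rho_e$.

Every derivation of $\sB(\h_r)$ is inner, so $L_k=L_{r,k}\otimes I+I\otimes L_{e,k}$. By moving a scalar between the two terms we arrange that $\Tr(\rho_eL_{e,k})=0$. By (\ref{eq:R-series}), $\imath[H-H_c,\,\cdot\,]$ is a $*$-derivation of $\sA$, so $H=H_r+H_e+H_c$ with $H_r,H_e$ self-adjoint. Thus $\Sigma=\Sigma_r\triangleleft\Sigma_e$.

For $X\in I\otimes\sB(\h_e)$ we have $j_t(X)=U_e(t)^*XU_e(t)$, so $\rho_e$ is stationary for $\Sigma_e$. The commutant argument in Lemma \ref{lem:cascade} shows that $\Sigma_e$ is ergodic. Moreover,
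$$
D_k(s)=D_{r,k}(s)\otimes I+I\otimes D_{e,k}(s)\in\sA,
$$
so $D_{e,k}(s)$ is scalar. Its expectation in $\rho_e$ is zero, and hence it vanishes. So $\Sigma_e$ is an equilibrium system.

Now consider any factorization $\Sigma=\Sigma_2\triangleleft\Sigma_1$ with $\Sigma_1$ an equilibrium system. By Lemma \ref{lem:cascade} and (\ref{eq:R-series}), the maps $\alpha_s$, $[\,\cdot\,,L_k]$ and $\cR$ act on $\sB(\h_2)\otimes I$ as the corresponding maps of $\Sigma_2$, and $D_k(s)=D_{2,k}(s)\otimes I$. Therefore
\begin{equation}
\sA(\Sigma,\rho)=\sA(\Sigma_2,\rho_2)\otimes I. \label{eq:A-series}
\end{equation}
Thus $\sA=\sB(\h)$ implies that $\Sigma$ is reduced, and the construction above gives the converse. Applying (\ref{eq:A-series}) to $\Sigma_r\triangleleft\Sigma_e$ gives $\sA(\Sigma_r,\rho_r)=\sB(\h_r)$, so $\Sigma_r$ is reduced.

For uniqueness, (\ref{eq:A-series}) shows that $\sB(\h_2)\otimes I=\sA$ whenever $\Sigma_2$ is reduced. This fixes the tensor factorization up to a unitary on each factor. Taking the trace of (\ref{eq:equilibrium}) gives $\Tr(\rho_1L_{1,k})=0$, which fixes $L_{1,k}$ and $L_{2,k}$. Then $H_1$ and $H_2$ are fixed up to constants.
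\end{proof}

\begin{remark}
In finite dimensions $\sA(\Sigma,\rho)$ can be computed by linear algebra. Start from $I$ and the operators $(N_k+1)L_k-N_k\rho L_k\rho^{-1}$, and close their span under products, adjoints, $X\mapsto\rho X\rho^{-1}$, $[\,\cdot\,,L_k]$ and $\cR$. Indeed, the $\alpha_s$-orbit of the $k$th of these operators has the same span as the $D_k(s)$.
\end{remark}

\subsection{A conditional expectation onto the full output algebra}

A filter conditions on a commutative algebra of measured quadratures. We shall instead condition on the von Neumann algebra
$$
\sN=\{a^{\out}:a\in\sW_{\loc}\}''
$$
generated by all outputs at all times. A state-preserving conditional expectation onto a given subalgebra need not exist \cite{Tak72}. We show that stationarity forces one to exist here.

The first lemma belongs to the theory of states reachable by inner completely positive maps, developed in much greater generality by Magajna \cite{Mag22}. We include a proof of the case that we need.

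\begin{lemma}
\label{lem:inner}
Let $\sP_0$ be a weakly dense unital $*$-subalgebra of a von Neumann algebra $\sP$, and let $\psi_0,\psi$ be normal states that agree on the centre of $\sP$. For each $\epsilon>0$ there are finitely many $v_i\in\sP_0$ with $\sum_iv_i^*v_i\leq I$ and $\|\sum_i\psi_0(v_i^*\cdot v_i)-\psi\|<\epsilon$.
\end{lemma}
\begin{proof}
The functionals $\sum_i\psi_0(v_i^*\cdot v_i)$ of this kind form a convex set. Let $K$ be its norm closure. By the Kaplansky density theorem for matrices over $\sP_0$, the set $K$ contains the corresponding functionals with $v_i\in\sP$. By normality it also contains those given by infinite families.

Suppose that $\psi\notin K$. The Hahn-Banach theorem gives a self-adjoint $x\in\sP$ with $\psi(x)>\sup_{\chi\in K}\chi(x)$. After a small perturbation in norm, $x=\sum_{l=1}^q\lambda_le_l$, where $\lambda_1>\cdots>\lambda_q$ and the $e_l$ are projections with sum $I$. Let $z_l$ be the central support of $e_1+\cdots+e_l$ minus that of $e_1+\cdots+e_{l-1}$. Then $\sum_lz_l=I$, the central element $c=\sum_l\lambda_lz_l$ satisfies $x\leq c$, and $e_lz_l$ has central support $z_l$.

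By comparison of projections there are partial isometries $v_{l,i}$ with $\sum_iv_{l,i}^*v_{l,i}=z_l$ and $v_{l,i}v_{l,i}^*\leq e_lz_l$. They satisfy $\sum_{l,i}v_{l,i}^*xv_{l,i}=c$. The corresponding $\chi\in K$ has $\chi(x)=\psi_0(c)=\psi(c)\geq\psi(x)$, a contradiction.
\end{proof}

The next proposition says that the present system can be approximately rebuilt from a sufficiently long stretch of recent output, together with all its correlations with the earlier output. It is a recovery statement of the kind studied for approximate quantum Markov chains \cite{FR15}.

\begin{proposition}
\label{prop:recovery}
Let $\rho$ be stationary and $\epsilon>0$. There is a $T$ such that, for every $t\geq0$, there is a completely positive contraction $\Phi:\sM_{t+T}\to\sW_{t+T}$ with
$$
\Phi(axb)=a\Phi(x)b\quad(a,b\in\sW_t),\qquad\qquad \|\tau\circ\Phi-\Theta_{t+T}\|\leq\epsilon.
$$
\end{proposition}
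\begin{proof}
Form the inductive limit of the $C^*$-algebras $\sM_s$ along the embeddings $\theta_t:\sM_s\to\sM_{s+t}$. It describes the present system together with the infinite past of the output. By (\ref{eq:stationary}) the states $\Theta_s$ define a state on it. The GNS construction gives a von Neumann algebra $\sP$, a normal state $\psi$, and unital $*$-homomorphisms $\kappa_s:\sM_s\to\sP$ such that
$$
\kappa_{s+t}\circ\theta_t=\kappa_s,\qquad \psi\circ\kappa_s=\Theta_s,
$$
and $\sP_0=\bigcup_s\kappa_s(\sM_s)$ is weakly dense. Each $\kappa_s$ is normal, because $x\mapsto\Theta_{s+t}(y^*\theta_t(x)y)$ is normal for every $y\in\sM_{s+t}$.

Choose an orthonormal basis $(|l\rangle)_{l\geq1}$ of $\h$ and put $u_l=|1\rangle\langle l|$. The map $\Phi_0(x)=\sum_lu_l^*xu_l=I\otimes\langle1|x|1\rangle$ is a conditional expectation of each $\sM_s$ onto $\sW_s$. The normal state
$$
\psi_0=\sum_l\psi\bigl(\kappa_0(u_l)^*\cdot\kappa_0(u_l)\bigr)
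$$
satisfies $\psi_0\circ\kappa_s=\tau\circ\Phi_0$. It agrees with $\psi$ on the centre of $\sP$ because $\sum_lu_l^*u_l=I$.

Take $v_i\in\sP_0$ from Lemma \ref{lem:inner}. Contractions lift through $*$-homomorphisms, so for some $T$ we have $v_i=\kappa_T(y_i)$ with $y_i\in\sM_T$ and $\sum_iy_i^*y_i\leq I$. Define
$$
\Phi(x)=\Phi_0\Bigl(\sum_i\theta_t(y_i)^*x\,\theta_t(y_i)\Bigr),\qquad x\in\sM_{t+T}.
$$
The $\theta_t(y_i)$ commute with $\sW_t$, which gives the first property. Also $\tau(\Phi(x))=\sum_i\psi_0(v_i^*\kappa_{t+T}(x)v_i)$, and this is within $\epsilon\|x\|$ of $\psi(\kappa_{t+T}(x))=\Theta_{t+T}(x)$.
\end{proof}

\begin{theorem}
\label{thm:CE}
For any system started in a stationary density operator, there is a completely positive contraction $E:\sM_{\loc}\to\sN$ such that
\begin{equation}
\varpi(a\,E(x)\,b)=\varpi(a\,x\,b)\qquad\text{for all }x\in\sM_{\loc}\text{ and }a,b\in\sN. \label{eq:CE}
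\end{equation}
\end{theorem}
\begin{proof}
For each integer $q\geq1$ take $T$ and $\Phi$ from Proposition \ref{prop:recovery} with $t=q$ and $\epsilon=1/q$, and put
$$
E_q(x)=\bigl(\Phi(U(q+T)\,x\,U(q+T)^*)\bigr)^{\out},\qquad x\in\sM_q.
$$
Then $|\varpi(E_q(x))-\varpi(x)|\leq\|x\|/q$, and $E_q(a^{\out}xb^{\out})=a^{\out}E_q(x)b^{\out}$ for $a,b\in\sW_q$. Let $E(x)$ be the $\sigma$-weak limit of $E_q(x)$ along a fixed free ultrafilter. Then $\varpi(a^{\out}E(x)b^{\out})=\varpi(a^{\out}xb^{\out})$ for all $a,b\in\sW_{\loc}$. This extends to (\ref{eq:CE}) by separate weak continuity.
\end{proof}

\subsection{Recovering the reduced system from the output}

In this subsection $\rho$ is faithful and stationary, but the system need not be ergodic. This generality will be needed in the proof of Theorem \ref{thm:main}.

Let $\sB(\h)$ act by left multiplication on the space ${\rm HS}(\h)$ of Hilbert-Schmidt operators. Then $\varpi$ is the vector state of $\Psi=\rho^{1/2}\otimes\Omega$ in $\cH={\rm HS}(\h)\otimes\mathcal F_{2n}$. Let $\cH_t$ be the subspace in which the fields after time $t$ are in the vacuum, so that $\cH_0={\rm HS}(\h)\otimes\Omega$. Let $\cK$ be the closure of $\sN\Psi$, and let $P$ be the projection onto $\cK$.

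\begin{proposition}
\label{prop:visible}
For every $X\in\sA(\Sigma,\rho)$, the vector $X\Psi$ lies in $\cK$.
\end{proposition}
\begin{proof}
We show that $\sV=\{X\in\sB(\h):X\Psi\in\cK\}$ is an admissible von Neumann algebra.

Let $w_c(t)=\exp(cB_k(t)^*-\bar cB_k(t))$. By the It\={o} rule,
$$
dw_c^{\out}=w_c^{\out}\bigl(c\,dB_k^{\out*}-\bar c\,dB_k^{\out}-(N_k+\tfrac12)|c|^2dt\bigr).
$$
Hence, for fixed $t$ and $\xi\in\cH_0$,
\begin{equation}
w_c(t)^{\out}\xi=\xi+\bigl(cB_k^{\out}(t)^*-\bar cB_k^{\out}(t)\bigr)\xi+O(|c|^2). \label{eq:expand}
\end{equation}
In particular, $B_k^{\out}(t)$ and $B_k^{\out}(t)^*$ map $\cK\cap\cH_0$ into $\cK$.

\emph{Step 1: $\sV$ is a von Neumann algebra.} It is a $\sigma$-weakly closed subspace containing $I$. By (\ref{eq:CE}), $E(x)\Psi=Px\Psi$ for all $x\in\sM_{\loc}$. Let $X\in\sV$, so that $(E(X)-X)\Psi=0$. The operator $E(X)-X$ commutes with right multiplications on ${\rm HS}(\h)$, and $\rho^{1/2}\sB(\h)$ is dense in ${\rm HS}(\h)$. Hence $E(X)=X$ on $\cH_0$. For $Z\in\sV$ this gives $XZ\Psi=E(X)Z\Psi\in\cK$, so $XZ\in\sV$. It also gives
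$$
\|PX^*\Psi\|^2=\langle X^*\Psi,E(X)^*\Psi\rangle=\langle E(X)X^*\Psi,\Psi\rangle=\|X^*\Psi\|^2,
$$
so $X^*\in\sV$.

\emph{Step 2: $\sV$ is invariant under $\alpha_s$ and contains $D_k(s)$.} If some $N_k$ vanish, $\varpi$ is not faithful on $\sM=\sM_{\loc}''$. We therefore use a form of Holevo's commutation operator \cite{Hol82} in place of the modular operator. Let $\overline{\cH}$ be the conjugate Hilbert space, and let $\mathcal G$ be the closure in $\cH\oplus\overline{\cH}$ of the range of the linear map
$$
x\mapsto\hat x=(x\Psi,\overline{x^*\Psi}),\qquad x\in\sM.
$$
Let $C$ be the compression to $\mathcal G$ of the projection onto the first summand. Then $0\leq C\leq I$ and
$$
\langle\hat x,C\hat y\rangle=\varpi(x^*y),\qquad \langle\hat x,(I-C)\hat y\rangle=\varpi(yx^*).
$$

Let $\mathcal O$ be the closure of $\{\hat a:a\in\sN\}$. For $x\in\sM_{\loc}$ and $z=x-E(x)$, equation (\ref{eq:CE}) shows that both $C\hat z$ and $(I-C)\hat z$ are orthogonal to $\mathcal O$. Thus $\hat z$ is the projection of $\hat x$ onto $\mathcal O^{\perp}$. By Kaplansky density these $\hat z$ are dense in $\mathcal O^{\perp}$. It follows that $\mathcal O$ reduces $C$, and so is invariant under every bounded Borel function of $C$. Also, $X\in\sV$ if and only if $\hat X\in\mathcal O$, because Step 1 gives $\hat X=\widehat{E(X)}$ for $X\in\sV$.

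Let $e_{lm}$ be the matrix units of an eigenbasis of $\rho$, with eigenvalues $p_l$. For $y\in\sM$ we have $p_l\varpi(ye_{lm})=p_m\varpi(e_{lm}y)$, and hence
$$
C\hat e_{lm}=\frac{p_m}{p_l+p_m}\,\hat e_{lm}.
$$
The expansion $\hat X=\sum_{l,m}X_{lm}\hat e_{lm}$ is orthogonal and converges in norm. Put $g_s(c)=((1-c)/c)^{\imath s}$ for $0<c<1$, and $g_s(0)=g_s(1)=0$. Then $g_s(C)\hat X=\widehat{\alpha_s(X)}$, so $\sV$ is invariant under $\alpha_s$.

Define $\hat B_k(t)$ and $\hat B_k^{\out}(t)$ by the same formula as $\hat x$. Differentiating Weyl operators as in (\ref{eq:expand}) shows that $\hat B_k(t)\in\mathcal G$ and $\hat B_k^{\out}(t)\in\mathcal O$. By (\ref{eq:Wick}) and weak continuity,
$$
(N_k+1)\langle\Psi,yB_k(t)\Psi\rangle=N_k\langle B_k(t)^*\Psi,y\Psi\rangle,\qquad y\in\sM.
$$
So $\hat B_k(t)$ is an eigenvector of $C$ with eigenvalue $c_k=N_k/(2N_k+1)$, and $g_s(c_k)=\gamma_k(s)$. The operator $g_s(C)-\gamma_k(s)$ therefore removes the input noise from the output:
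$$
\frac1t\bigl(g_s(C)-\gamma_k(s)\bigr)\hat B_k^{\out}(t)=\bigl(g_s(C)-\gamma_k(s)\bigr)\frac1t\int_0^t\widehat{j_u(L_k)}\,du .
$$
The left side lies in $\mathcal O$, and the right side tends to $\widehat{D_k(s)}$ as $t\downarrow0$. Hence $D_k(s)\in\sV$.

\emph{Step 3: $\sV$ is invariant under $[\,\cdot\,,L_k]$.} By (\ref{eq:stationary}), the map $y\Psi\mapsto U(t)^*\theta_t(y)U(t)\Psi$, for $y\in\sM_{\loc}$, extends to an isometry. It sends $a^{\out}\Psi$ to $\theta_t(a)^{\out}\Psi$, and so maps $\cK$ into $\cK$. Consequently
\begin{equation}
j_t(X)\Psi\in\cK\qquad\text{for all }X\in\sV,\ t\geq0. \label{eq:shift}
\end{equation}
The spaces $\cH_t$ decrease to $\cH_0$ as $t\downarrow0$, and $\cK$ is weakly closed. This gives the following criterion.
\begin{quote}
$(*)$ If $\eta_t\in\cK\cap\cH_t$ is bounded as $t\downarrow0$, and $\langle\xi,\eta_t\rangle\to\langle\xi,Z\Psi\rangle$ for all $\xi\in\cH_0$, where $Z\in\sB(\h)$, then $Z\in\sV$.
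\end{quote}

Iterating (\ref{eq:QSDE}) once and using the It\={o} isometry gives, for $\xi\in\cH_0$,
\begin{equation}
U(t)\xi=\xi+\sum_l\bigl(L_lB_l(t)^*-L_l^*B_l(t)\bigr)\xi+O(t), \label{eq:short}
\end{equation}
where the sum has norm $O(\sqrt t)$. Let $X\in\sV$, $|c|=1$ and $w=w_{c/\sqrt t}(t)$, and put
$$
\eta_t=t^{-1/2}w^{\out}(j_t(X)-X)\Psi=t^{-1/2}U(t)^*w\,[X,U(t)]\Psi .
$$
This vector lies in $\cK\cap\cH_t$ by (\ref{eq:shift}), and it is bounded by (\ref{eq:short}). Since $U(t)\xi\to\xi$, equations (\ref{eq:short}) and (\ref{eq:Wick}) give, for $\xi\in\cH_0$,
$$
\langle\xi,\eta_t\rangle\to-e^{-(N_k+1/2)}\bigl\langle\xi,\bigl(\bar c(N_k+1)[X,L_k]+cN_k[X,L_k^*]\bigr)\Psi\bigr\rangle .
$$
Applying $(*)$ with $c=1$ and $c=\imath$ shows that $[X,L_k]\in\sV$.

\emph{Step 4: $\sV$ is invariant under $\cR$.} Let $X\in\sV$. By Steps 1 and 3, $X_k=[X,L_k]$ and $\tilde X_k=[L_k^*,X]$ belong to $\sV$. By (\ref{eq:expand}) and (\ref{eq:shift}), the vector
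$$
\eta_t=\frac1t\Bigl(j_t(X)-X-\sum_k\bigl(B_k^{\out}(t)^*X_k+B_k^{\out}(t)\tilde X_k\bigr)\Bigr)\Psi
$$
lies in $\cK\cap\cH_t$. By (\ref{eq:Langevin}),
\begin{eqnarray*}
\eta_t&=&\frac1t\int_0^t\Bigl(j_s(\cL(X))-\sum_k\bigl(j_s(L_k^*)X_k+j_s(L_k)\tilde X_k\bigr)\Bigr)\Psi\,ds\\
&&+\ \frac1t\sum_k\int_0^t\bigl((j_s(X_k)-X_k)dB_k^*+(j_s(\tilde X_k)-\tilde X_k)dB_k\bigr)\Psi .
\end{eqnarray*}
The first line converges to $\tilde\cR(X)\Psi$. The second line is orthogonal to $\cH_0$. By (\ref{eq:short}), $\|(j_s(Z)-Z)\Psi\|^2=O(s)$ for each $Z\in\sB(\h)$, so the It\={o} isometry bounds the squared norm of the second line by a constant times $t^{-2}\int_0^ts\,ds$. Thus $(*)$ gives $\tilde\cR(X)\in\sV$, and (\ref{eq:R-tilde}) gives $\cR(X)\in\sV$.
\end{proof}

\subsection{Classification of systems with the same measurement record}

We can now prove the main theorem by applying Proposition \ref{prop:visible} to the direct sum of two candidate systems.

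\begin{theorem}
\label{thm:main}
Let $\Sigma$ and $\Sigma'$ be ergodic systems with bounded coefficients, driven by the same input state $\omega_{N,M}$ and started in their stationary states. The following are equivalent.
\begin{enumerate}
\item Their heterodyne records have the same law.
\item Their output states $\tau$ and $\tau'$ are equal.
\item Their reduced systems $\Sigma_r$ and $\Sigma_r'$ are equivalent.
\end{enumerate}
\end{theorem}
\begin{proof}
Statements 1 and 2 are equivalent by (\ref{eq:het}). By Lemma \ref{lem:cascade} a system has the same output state as its reduced system. Hence 3 implies 2, and for the converse we may assume that $\Sigma$ and $\Sigma'$ are reduced.

Suppose that $\tau=\tau'$. The system $\tilde\Sigma=(\h\oplus\h',H\oplus H',L\oplus L')$ has the faithful stationary state $\tilde\rho=\frac12(\rho\oplus\rho')$. Let $\Psi$ and $\cK$ be the corresponding vector and subspace, and put $\tilde\sA=\sA(\tilde\Sigma,\tilde\rho)$. The algebra $\sB(\h)\oplus\sB(\h')$ is admissible, with all the defining maps acting blockwise, so it contains $\tilde\sA$. The images of $\tilde\sA$ in the two summands are admissible for $\Sigma$ and $\Sigma'$. By Theorem \ref{thm:factor} they are all of $\sB(\h)$ and $\sB(\h')$.

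Let $Q=I\oplus(-I)$. For $a\in\sW_{\loc}$,
$$
\langle Q\Psi,a^{\out}\Psi\rangle=\tfrac12\bigl(\tau(a)-\tau'(a)\bigr)=0,
$$
so $Q\Psi$ is orthogonal to $\cK$. Proposition \ref{prop:visible} now gives
$$
\Tr(\rho X)=\Tr(\rho'X')\qquad\text{whenever }X\oplus X'\in\tilde\sA.
$$
Applying this to $X^*X\oplus X'^*X'$ shows that $X=0$ if and only if $X'=0$. Hence $\tilde\sA$ is the graph of a $*$-isomorphism of $\sB(\h)$ onto $\sB(\h')$. Such an isomorphism is implemented by a unitary. Using it to identify $\h'$ with $\h$, we have
$$
\tilde\sA=\{X\oplus X:X\in\sB(\h)\}.
$$

Admissibility of this algebra says that $\alpha_s=\alpha_s'$, $[\,\cdot\,,L_k]=[\,\cdot\,,L_k']$, $D_k(s)=D_k'(s)$ and $\cR=\cR'$. The second identity gives $L_k'=L_k+\lambda_kI$ for scalars $\lambda_k$. The first and third then give $(1-\gamma_k(s))\lambda_k=0$ for all $s$, so $\lambda_k=0$. Finally, $\cR=\cR'$ shows that $H'-H$ is scalar.
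\end{proof}

\begin{corollary}
\label{cor:consequences}
Let $\Sigma$ be ergodic.
\begin{enumerate}
\item Its output state equals $\omega$ if and only if $\Sigma$ is an equilibrium system.
\item If the input is pure, $\Sigma$ is reduced, and so its record determines it up to equivalence among ergodic systems.
\item If the input is not pure, then for every integer $q\geq1$ there is an ergodic system with the same record law as $\Sigma$ whose equilibrium factor has dimension $q$. If also $d=\dim\h_r$ is finite, the dimensions of the finite-dimensional ergodic systems with this record law are exactly $d,2d,3d,\ldots$
\end{enumerate}
\end{corollary}
\begin{proof}
For Part 1, apply Theorem \ref{thm:main} with $\Sigma'=(\mathbb C,0,0)$. For Part 2, if all $N_k$ vanish then (\ref{eq:equilibrium}) forces $L_e=0$, and ergodicity forces $\dim\h_e=1$.

For Part 3, say $N_1>0$. On $\mathbb C^q$ take $H_e=0$, $L_{e,1}=\lambda\sum_{l=2}^q|l-1\rangle\langle l|$ with $\lambda>0$, and all other couplings zero. This is an equilibrium system, with $\rho_e$ proportional to $\sum_l(N_1/(N_1+1))^l|l\rangle\langle l|$. Its generator is $\lambda^2\cL_0$, where $\cL_0$ is independent of $\lambda$ and is invertible on $\mathscr Z=\{Z:\Tr(\rho_eZ)=0\}$. By Lemma \ref{lem:cascade}, $\Sigma_r\triangleleft\Sigma_e$ has the faithful stationary state $\rho_r\otimes\rho_e$ and the required output. It remains to show that it is ergodic for large $\lambda$.

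Let $X$ commute with its Hamiltonian, its couplings and their adjoints. Then $X$ commutes with $U_rU_e$, so $U_r(t)^*XU_r(t)=U_e(t)XU_e(t)^*$. Apply $E_0$ and differentiate at $t=0$. Since $H_e=0$, this gives
$$
(\cL_r\otimes{\rm id}-\lambda^2\,{\rm id}\otimes\cL_0)(X)=0.
$$
The map in brackets preserves the complementary subspaces $\sB(\h_r)\otimes I$ and $\sB(\h_r)\otimes\mathscr Z$. For large $\lambda$ it is invertible on the second, because $\cL_r$ is bounded. Hence $X=X_0\otimes I$ with $\cL_r(X_0)=0$, and $X_0$ is scalar by (F1). The assertion about dimensions now follows from Theorems \ref{thm:factor} and \ref{thm:main}.
\end{proof}

For vacuum inputs and finite-dimensional systems, Part 2 is \cite[Theorem 1]{GK17}. Without ergodicity, the only further ambiguity comes from forming mixtures.

\begin{corollary}
Let any system be started in any stationary density operator. Its output state is a finite or countable convex combination $\tau=\sum_lw_l\tau_l$, with $w_l>0$, of the output states of pairwise inequivalent reduced systems. The law of the heterodyne record determines, and is determined by, the equivalence classes of these systems together with their weights.
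\end{corollary}
\begin{proof}
Let $p$ be the support of $\rho$, and let $K$ range over the vacuum couplings $\sqrt{N_k+1}\,L_k$ and $-\sqrt{N_k}\,L_k^*$. Stationarity gives
$$
0=\Tr(\rho\cL(I-p))=\sum_K\Tr(\rho K^*(I-p)K),
$$
so $(I-p)Kp=0$ and $pK^*Kp=(pKp)^*(pKp)$. It also gives $(I-p)U(t)\Psi=0$ for $\Psi=\rho^{1/2}\otimes\Omega$. Multiplying the QSDE for $U(t)\Psi$ by $p$ therefore gives the QSDE of the system $(p\h,pHp,pLp)$. So we may assume that $\rho$ is faithful.

By (F1) and (F2), the commutant in (F1) contains minimal projections $p_l$ with sum $I$. They commute with $U(t)$. The restriction of $\Sigma$ to $p_l\h$ is ergodic, with stationary state proportional to $p_l\rho p_l$. Hence $\tau$ is a convex combination of output states of ergodic systems. Passing to their reduced systems and collecting equivalent ones gives the decomposition.

For an ergodic system, $a\in\sW_s$, $b\in\sW_{\loc}$ and $t\geq s$, equation (\ref{eq:Markov}) gives
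$$
\tau(a\,\theta_t(b))=\Theta_s\bigl(e^{(t-s)\cL}(E_0(b^{\out}))\otimes a\bigr).
$$
By (F1) the time average of this expression tends to $\tau(a)\tau(b)$. By (\ref{eq:het}), the increments of the heterodyne record thus form a stationary ergodic process. Inequivalent reduced systems give distinct laws by Theorem \ref{thm:main}, and distinct ergodic laws are mutually singular. The decomposition is therefore unique.
\end{proof}

\subsection{The part of the system that the filter never updates}

We finally return to the filter. The next theorem identifies the equilibrium factor as the largest tensor factor that is in a fixed state in all the conditional states. Such redundant factors of a family of states were studied in general by Koashi and Imoto \cite{KI02}.

\begin{theorem}
\label{thm:filter}
Let $\Sigma=\Sigma_r\triangleleft\Sigma_e$ be the factorization of an ergodic system, and start the system and the filter in the stationary state.
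\begin{enumerate}
\item For every linear measurement, $\hat\rho(t)=\hat\rho_r(t)\otimes\rho_e$, where $\hat\rho_r$ is the filter of $\Sigma_r$ evaluated on the same record. Hence the law of the heterodyne record determines all these filters, up to one fixed unitary and a constant tensor factor.
\item Suppose that, for some factorization $\h=\h_2\otimes\h_1$ and some fixed density operator $\rho_1$, the heterodyne filter has the form $\hat\rho(t)=\hat\rho_2(t)\otimes\rho_1$ almost surely for every $t\geq0$. Then $I\otimes\sB(\h_1)\subseteq I\otimes\sB(\h_e)$ as algebras on $\h$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 follows from Lemma \ref{lem:cascade}, the defining property of the filter, and Theorem \ref{thm:main}.

For Part 2, let $\sI$ be the space of all $Z\in\sB(\h)$ with $m_t^f(Z)=0$ for every $t$ and every step function $f$. It is closed under adjoints, and $\Tr(\rho\,\cdot)$ vanishes on it. In (\ref{eq:char}) the value of $f$ just after $t$ can be chosen freely without changing $m_t^f$. Hence $\sI$ is invariant under $\cL$ and $\cJ_k^{\pm}$. For $\mu>0$ define
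$$
\sE_\mu=\{Z\in\sB(\h):ZX-\mu XZ\in\sI\text{ for all }X\in\sB(\h)\},\qquad \sE=\bigcup_{\mu>0}\sE_\mu .
$$
Then $\sE_\mu^*=\sE_{1/\mu}$. Each $Z\in\sE_\mu$ satisfies $\rho Z=\mu Z\rho$, and hence $\alpha_s(Z)=\mu^{\imath s}Z$. We show that the von Neumann algebra $\sE'$ is admissible.

Let $Z\in\sE_\mu$. Subtracting $Z\cJ_k^-(X)-\mu\cJ_k^-(X)Z$ from $\cJ_k^-(ZX-\mu XZ)$ gives the first of the relations
\begin{equation}
\begin{split}
N_k[Z,L_k]X-\mu(N_k+1)X[Z,L_k]&\in\sI,\\
(N_k+1)[L_k^*,Z]X-\mu N_kX[L_k^*,Z]&\in\sI,
\end{split}\label{eq:ladder}
\end{equation}
valid for all $X$. The second follows by applying the first to $Z^*$ and taking adjoints. If $N_k>0$, the first says that $[Z,L_k]\in\sE_{\mu(1+1/N_k)}$. If $N_k=0$, it gives $[Z,L_k]=0$, because $\rho$ is faithful. In both cases $[Z,\alpha_s(L_k)]=\gamma_k(s)[Z,L_k]$, so $D_k(s)\in\sE'$. It also follows that $\sE$ is invariant under $[\,\cdot\,,L_k]$ and $[\,\cdot\,,L_k^*]$. Hence $\sE'$ is invariant under these derivations, as well as under $\alpha_s$.

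Next we use the product rule
$$
\cL(XZ)=\cL(X)Z+X\cL(Z)+\sum_k\bigl((N_k+1)[L_k^*,X][Z,L_k]+N_k[X,L_k][L_k^*,Z]\bigr).
$$
Expand $\cL(ZX-\mu XZ)\in\sI$ by this rule. The term $Z\cL(X)-\mu\cL(X)Z$ lies in $\sI$, and so does the sum over $k$, by (\ref{eq:ladder}). What remains is $\cL(Z)X-\mu X\cL(Z)$, so $\cL(Z)\in\sE_\mu$. For $X\in\sE'$ and $Z\in\sE$, the product rule now gives
$$
0=\cL([X,Z])=[\cL(X),Z]+\sum_k\bigl([Z,L_k][L_k^*,X]-[L_k^*,Z][X,L_k]\bigr)=[\tilde\cR(X),Z].
$$
Thus $\sE'$ is admissible, and $\sE\subseteq\sA(\Sigma,\rho)'=I\otimes\sB(\h_e)$.

Under the hypothesis of Part 2, $\rho_1$ is faithful, since $\hat\rho(0)=\rho$. Let $Z=I\otimes e_{lm}$, where $e_{lm}$ is a matrix unit of an eigenbasis of $\rho_1$. Then $\hat\rho(t)Z=\mu Z\hat\rho(t)$, with $\mu$ the ratio of the two eigenvalues. So $\pi_t(ZX-\mu XZ)=0$ for all $X$, and (\ref{eq:het}) shows that $Z\in\sE_\mu$. These operators generate $I\otimes\sB(\h_1)$.
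\end{proof}

\section{Conclusion}
\label{sec:conclu}

For ergodic systems with bounded coefficients and no scattering, driven by zero-mean jointly Gaussian white noise, the stationary heterodyne record determines the system up to equivalence and an upstream factor in equilibrium with the inputs. The same factor is the largest one on which the heterodyne filter, started in the stationary state, remains constant. The fields that are inaccessible for mixed inputs therefore hide nothing that this filter needs.

The results concern the exact law of the record and give no rates for estimation from finite data. They do not classify systems by the record of a single fixed homodyne measurement, and they do not cover unbounded coefficients, such as those of linear quantum systems.

\end{document}
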